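# Dual Bounds for Portfolio Optimization with Proportional Transaction Costs: Convex Inner Problems and Performance Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

We study upper bounds for a discrete-time portfolio problem with $n$ risky assets, $T$ periods and a proportional transaction cost $\delta$. Brown and Smith (2011) showed that a gradient-based penalty gives a bound at least as tight as the frictionless value. We ask what share of the loss caused by transaction costs a dual bound is guaranteed to detect. For the frictionless gradient penalty, this share can be $O(1/T)$, even with one risky asset.

We construct new bounds that also need only the frictionless solution and one convex program per scenario. They are valid with bounded returns, scale-invariant constraints, moderate costs and relative risk aversion of at least one. With logarithmic utility, no short sales and $\delta\le 1/8$, the true loss is at most $O(\min\{n,\sqrt{n\log 2T}\}\log(2/\zeta))$ times the detected loss, plus a remainder proportional to a freely chosen tolerance $\zeta$. This requires no Markov or nondegeneracy assumption, and a factor of order $\sqrt n$ is unavoidable for these bounds.

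The guarantee extends, in certainty-equivalent terms, to power utility with risk aversion above one, provided the market state is finite and mixing and the cost is below a threshold independent of $T$. In both settings, nondegenerate returns give a duality gap of $O(\delta^2T)$.

Subject Classifications: Dynamic Programming, Portfolio Optimization

## 1. Introduction

Transaction costs make the investor's entire portfolio a state variable. The optimal policy is well understood with one risky asset (Constantinides 1979, Davis and Norman 1990), but with many assets one generally has to use a heuristic and compare it with an upper bound. The frictionless value is the simplest such bound. By construction, it detects none of the loss caused by trading costs.

Brown and Smith (2011) obtained better bounds from the information relaxations of Brown, Smith and Sun (2010), in which the investor sees the future and pays a penalty. Their main theoretical result, Proposition 4.2, constructs a linear penalty from the solution of an approximating model. This penalty is dual feasible, it is tight when the approximation is exact, and in every scenario it does at least as well as an optimistic approximation. The proposition does not say how large the improvement is. Brown and Smith also point out that the natural nonlinear penalty, generated by the frictionless value function, leads to a nonconvex inner problem.

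In this paper, we strengthen their conclusion for the frictionless approximation by guaranteeing the size of the improvement. We work with proportional costs, bounded returns, scale-invariant constraints and relative risk aversion of at least one. This setting is narrower than their general model, but it includes all of their experiments without short sales. For logarithmic utility, our contributions are as follows.

(i) We show that the frictionless gradient bound can detect only an $O(1/T)$ share of the loss.

(ii) We give a convex inner problem that determines the loss in every market of this class, up to a factor $\sqrt n$, logarithmic factors, a leverage factor and an adjustable remainder. The factor $\sqrt n$ cannot be removed for these bounds.

(iii) With nondegenerate returns, we obtain a gap of $O(\delta^2T)$, where the gradient bound can have a gap of order $\delta T$.

We extend the guarantees in (ii) and (iii) to power utility in mixing Markov markets with small costs. We also show that the new bound can detect an arbitrarily large multiple of the loss detected by the nonconvex penalty.

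The construction has two new ingredients. The first is a narrow band in which relative wealth may fluctuate; this makes the inner problem convex. The second is a fee on holdings, charged whenever an asset's relative price doubles or halves. The fee prevents an investor with foresight from cheaply acquiring positions that will later become large.

Brown and Smith (2014) extend gradient penalties to general convex dynamic programs, and Ye and Zhou (2015) develop penalties for controlled diffusions. Balseiro and Brown (2019) bound duality gaps analytically for knapsack, scheduling and search problems; Brown and Smith (2022) survey the area. In portfolio theory, Janeček and Shreve (2004) and Kallsen and Li (2013) study small-cost limits with one risky asset, and Bouchard and Muhle-Karbe (2018) bound the loss from above. We know of no earlier bound, computed from the frictionless solution, with a guarantee like (ii).

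Our analysis also draws on online optimization. The strategy used to prove (ii) is based on the functional Steiner point of Sellke (2020); see also Argue, Gupta, Guruganesh and Tang (2021), and Christianson (2026) for a lower bound that is linear in the dimension. Those results concern movement in a fixed norm. Here the cost of trading a share changes with its price, and the holding fee is what allows a reduction to a fixed norm.

We describe the model in §2 and examine the gradient penalty in §3. The new bounds and the main result are in §4. We treat power utility in §5 and give examples in §6. The proofs are in the appendix.

## 2. The Portfolio Optimization Model

Trading takes place at dates $t=0,\dots,T-1$, and unrestricted sums over $t$ run over these dates. Information is described by a filtration $(\mathcal F_t)$ with $\mathcal F_0$ trivial. Asset $0$ is cash and assets $1,\dots,n$ are risky. The vector $r_t\in\mathbb R^{n+1}$ of gross returns is observed at date $t$, and $r_{t,0}=r_f$. We write $\circ$ for the componentwise product and set
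$$m(x)=\sum_{i=0}^n x_i,\qquad \|x\|_R=\sum_{i=1}^n|x_i|.$$

A trade from position $x$ to position $x'$ must satisfy $m(x')=m(x)-\delta\|x'-x\|_R$, where $\delta>0$. The new position must be a positive multiple of a weight vector $\theta\in\Theta$. Here $\Theta$ is a compact convex subset of $\{m=1\}$ that contains the unit vectors. No-short-sale and margin constraints have this form.

Initial wealth is one, with weights $p_0$. Post-trade weights $\theta_t$ lead to the next pre-trade weights $p_{t+1}=r_{t+1}\circ\theta_t/(r_{t+1}\cdot\theta_t)$. A feasible strategy is an adapted sequence $\theta=(\theta_t)$ in $\Theta$. Its terminal wealth is $W_T$, and $V=\sup_\theta\mathbb E[U(W_T)]$.

We assume the following throughout.

- Returns are bounded, and $\theta\cdot r_t$ is bounded away from zero on $\Theta$.
- A number $\ell\ge1$ bounds $\|\theta_t\|_R$ and $\|p_t\|_R$ for all choices of weights, and $\varepsilon:=\delta\ell\le1/8$. Without short sales, $\ell=1$.
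- The utility is twice continuously differentiable on $(0,\infty)$, with $U'>0$ and $-wU''(w)/U'(w)\ge1$.
- The frictionless problem has an optimal strategy $\theta^*$, with wealth process $N_t$ and value $V^f$.

The quantity of interest is the loss $V^f-V$. We say that an upper bound $B$ *detects* the amount $V^f-B$.

We measure prices in units of $N_t$ and use a standard change of measure (see, e.g., Kramkov and Sîrbu 2006):
$$\Lambda=\mathbb E[N_TU'(N_T)],\qquad \frac{dQ}{dP}=\frac{N_TU'(N_T)}{\Lambda},\qquad R_t=\frac{r_t}{\theta^*_{t-1}\cdot r_t}.$$
The relative prices are $S_0=\mathbf 1$ and $S_t=R_t\circ S_{t-1}$. All of these objects come from the frictionless solution, and $Q=P$ for logarithmic utility.

Let $e^{-c_t}$ be the fraction of wealth that remains after trading from $p_t$ to $\theta_t$, and define
$$f_t(\theta)=-\mathbb E^Q_t\log(\theta\cdot R_{t+1}),\qquad A(\theta)=\sum_t\big(c_t+f_t(\theta_t)\big),\qquad D=\inf_{\theta\text{ feasible}}\mathbb E^QA(\theta).$$
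Thus $A$ adds the cost of trading to the cost of holding the wrong portfolio.

**Proposition 2.1. *Properties of the loss.***

1. $\dfrac{\delta}{1+\varepsilon}\|\theta_t-p_t\|_R\le c_t\le(1+4\varepsilon)\delta\|\theta_t-p_t\|_R\le3\varepsilon$.
2. *For all $\theta\in\Theta$, $\mathbb E^Q_t[\theta\cdot R_{t+1}]\le1$. Hence each relative price is a $Q$-supermartingale, and $f_t$ is convex, nonnegative and zero at $\theta^*_t$.*
3. *$V\le V^f-\Lambda D$. For logarithmic utility, $V=V^f-D$.*

## 3. Gradient-Based Penalties over Long Horizons

Let $\hat W_T$ be the wealth that a sequence of dollar trades would produce if no costs were charged. Since $\hat W_T$ is affine in the trades, the frictionless gradient bound of Brown and Smith (2011) is
$$B^\nabla=\mathbb E\Big[\max\big\{U(W_T)-U'(N_T)(\hat W_T-N_T)\big\}\Big],$$
where the maximum is over trades chosen with perfect foresight. They prove that $V\le B^\nabla\le V^f$.

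This inner problem has curvature only through terminal wealth. An investor with foresight may be able to reach $N_T$ with very little trading, and the bound then misses most of the loss.

**Proposition 3.1. *A limitation of the gradient penalty.*** *Suppose short sales are prohibited and the investor starts in cash. Suppose that, for some $a,u\in(0,1]$, the frictionless cash weight is always at least $a$, and each $|r_{t,i}/r_f-1|$ is either zero or at least $u$. If $\delta\le au/8$, then for every $T$,*
$$V^f-B^\nabla\le 12\,\delta\Lambda/u.$$

For logarithmic utility $\Lambda=1$, so the improvement is bounded independently of the horizon. Brown and Smith's numerical results show a similar pattern. In their three-asset model with risk aversion 8 and $\delta=2\%$, this penalty improves the annualized frictionless bound by 0.39, 0.22, 0.12 and 0.07 percentage points at $T=6,12,24,48$ (Tables 2 and A3 of the February 2011 version). Proposition 3.1 does not address their other, heuristically tuned, penalties.

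## 4. Dual Bounds

With logarithmic utility, the nonlinear penalty generated by the frictionless value function gives the bound
$$B^{\mathrm{nl}}=V^f-\mathbb E\big[\min_\theta A(\theta)\big],$$
where the minimum is taken separately in each scenario. This problem is generally nonconvex, because $p_{t+1}$ is a ratio of linear functions of $\theta_t$. We first remove this difficulty and then add the holding fee.

### 4.1. A Convex Inner Problem

Set $\eta=4\varepsilon$. In place of weights we use vectors whose total mass is close to one:
$$\mathbb Y=\Big\{m\theta:\ \theta\in\Theta,\ \tfrac1{1+\eta}\le m\le\tfrac1{1-\eta}\Big\},\qquad F_t(y)=m(y)\,f_t\big(y/m(y)\big).$$
The set $\mathbb Y$ is compact and convex, and $F_t$ is convex because it is the perspective of $f_t$. For a sequence $y\in\mathbb Y^T$, the trades
$$a_0(y)=y_0-p_0,\qquad a_t(y)=y_t-R_t\circ y_{t-1}$$
are affine in $y$. We measure them in the norm $\|x\|=\|x\|_R+\ell|m(x)|$, which also charges for changing the mass.

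To define the fee, give each asset $i=0,\dots,n$ a *mark*, starting from $M_{0,i}=1$. If $S_{t,i}/M_{t-1,i}\notin(\frac12,2)$, we call $t$ a *reset* and put $M_{t,i}=S_{t,i}$ and $I_{t,i}=1$. Otherwise the mark is unchanged and $I_{t,i}=0$. We set $I_{0,i}=0$. The total number of resets is $K=\sum_{t,i}I_{t,i}\le(n+1)T$.

Holdings are compared with the initial portfolio, held without trading. A component of this reference portfolio is dropped when it becomes too large. Specifically, let $T_i$ be the first trading date at which $S_{t,i}|p_{0,i}|\ge8\ell$, with $T_i=\infty$ if there is none, and put
$$\bar x_{t,i}=S_{t,i}\,p_{0,i}\,\mathbf 1\{t<T_i\},\qquad \Delta=\sum_{i:\,T_i<\infty}S_{T_i,i}|p_{0,i}|.$$
For a tolerance $\zeta\in(0,1]$, let $L=\log(48\ell/\zeta)$ and define the fee
$$\Phi(y)=\Delta+\sum_{t,i}I_{t,i}\big(|y_{t,i}-\bar x_{t,i}|-\zeta\big)^+.$$

For $\nu\in[0,\frac12]$, the inner problem is
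$$J_\nu=\frac{1-\eta}{1+\varepsilon}\min_{y\in\mathbb Y^T}O_\nu(y),\qquad O_\nu(y)=\sum_t\Big((1-\nu)\delta\|a_t(y)\|+\tfrac12F_t(y_t)\Big)+\frac{\nu\delta}{44L}\Phi(y),\tag{1}$$
and the bound is
$$B_\nu=\mathbb E\big[U(N_T)-N_TU'(N_T)J_\nu\big]=V^f-\Lambda\,\mathbb E^QJ_\nu.\tag{2}$$

Problem (1) is a deterministic convex program with $(n+1)T$ variables, so (2) can be estimated by simulation. Its objective is more expensive to evaluate than that of the gradient bound, because each $F_t$ involves a one-period expectation.

### 4.2. Performance Guarantees

The following is our main result. We write $\rho=\min\{n,\sqrt{n\log 2T}\}$.

**Proposition 4.1. *Guaranteed improvement.*** *Under the assumptions of §2, the following hold.*

1. *$J_\nu\ge0$ in every scenario and $\mathbb E^QJ_\nu\le D$. Hence $V\le B_\nu\le V^f$.*

2. *There is a universal constant $C$ such that, for every $\zeta\in(0,1]$, some feasible strategy $\hat\theta$ satisfies*
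$$D\le\mathbb E^QA(\hat\theta)\le C\ell\rho\,\big(L\,\mathbb E^QJ_{1/2}+\delta\zeta\,\mathbb E^QK\big).\tag{3}$$
*In particular, for logarithmic utility,*
$$V^f-B_{1/2}\ \le\ V^f-V\ \le\ C\ell\rho\,\big(L\,(V^f-B_{1/2})+\delta\zeta\,\mathbb EK\big).\tag{4}$$

3. *Suppose that, for constants $\bar R\ge1$ and $\sigma>0$,*
$$R_{t,i}\le\bar R\qquad\text{and}\qquad f_t(\theta)\ge\sigma^2\|\theta-\theta^*_t\|_R^2\quad\text{on }\Theta.\tag{5}$$
*Let $C_1=26+5\bar R^2/\sigma^2$. Then $A(\theta^*)\le J_0+C_1\varepsilon^2T$ in every scenario. If relative risk aversion is at most $1+q$, then*
$$B_0-V\le\Lambda\big(C_1\varepsilon^2T+3\varepsilon T(e^{3q\varepsilon T}-1)\big).$$
*For logarithmic utility, this reads $B_0-V\le C_1\varepsilon^2T$.*

The first part retains the validity and the scenario-by-scenario dominance in Brown and Smith's proposition. The other two parts quantify the improvement. We do not claim that $B_\nu\le B^\nabla$ in every instance, but one can always use the smallest of $B_0$, $B_{1/2}$ and $B^\nabla$.

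Without short sales, the factor in (4) does not depend on the distribution of returns, on the bounds for returns, or on $\delta$. Since $\rho\le n$, it is also bounded uniformly in the horizon. Shrinking the remainder has only a logarithmic price. For example, $\zeta=\delta^k$ gives a remainder of $O(n^2\delta^{k+1})$ per period, with $L=O(k\log(1/\delta))$. The constant $C$ obtained in the proof is large, so (4) describes how the bound scales and is not a useful numerical estimate.

Condition (5) holds when the conditional second-moment matrices of excess returns under $Q$ are uniformly positive definite. For instance, take logarithmic utility, an initial position in cash, and one risky asset with i.i.d. two-point returns and frictionless weight in $(0,1)$. Frictionless turnover is then proportional to $T$, and inequality (14) in the appendix shows that the loss is of order $\delta T$ for small $\delta$. By Proposition 3.1, $B^\nabla$ detects a share $O(1/T)$ of this loss. By part 3, $B_0$ detects a share $1-O(\delta)$, uniformly in $T$.

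## 5. Power Utility

Now let $U(w)=-w^{-q}/q$ with $q>0$. Over long horizons, the natural measure of loss is the logarithm of the ratio of certainty equivalents,
$$\mathcal L=q^{-1}\log(V/V^f).$$

As in Brown and Smith (2011), suppose the conditional law of $(r_{t+1},z_{t+1})$ depends only on a market state $z_t$. We assume that there are finitely many states and take $\theta^*_t$ to be a function of $t$ and $z_t$. The Markov structure is then preserved under $Q$.

We say that the market is *$\kappa$-mixing*, for $\kappa\in(0,1]$, if at each date the $Q$-laws of $z_{t+1}$ from any two states are within total variation distance $1-\kappa$. Without predictability, $\kappa=1$. If all transition probabilities under $P$ are positive, the condition holds with $\kappa$ independent of $T$. This is because $Q$ reweights each transition by a return factor that is bounded above and below, and by a factor that depends only on the date and the destination.

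**Proposition 5.1. *Guarantees for power utility.*** *Suppose the market is $\kappa$-mixing. Let $\beta>0$ be a lower bound for $\theta\cdot R_t$ on $\Theta$, and put $\lambda=2q(2q+1)\beta^{-2q}$.*

1. *$\mathbb E^QJ_\nu\le D\le\mathcal L$.*
2. *If $\varepsilon\le\kappa/(48\lambda)$, then*
$$\mathcal L\le\frac{8\lambda}{q}D\le\frac{8\lambda}{q}\,C\ell\rho\,\big(L\,\mathbb E^QJ_{1/2}+\delta\zeta\,\mathbb E^QK\big).$$
3. *If (5) holds, then $\mathcal L-\mathbb E^QJ_0\le(C_1+5q/\kappa^2)\,\varepsilon^2T$.*

## 6. Two Examples

We next show that the dependence on the number of assets in (4) is correct up to logarithms, and that the holding fee cannot be omitted.

**Proposition 6.1. *The roles of dimension and the fee.*** *Take logarithmic utility and no short sales.*

1. *For each power of two $n\ge8$, there is a finite market with $T=n$ and $K=0$ in which, for all sufficiently small $\delta$ and all $\nu$ and $\zeta$,*
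$$V^f-V\ge\delta/4\qquad\text{and}\qquad V^f-B_\nu\le2\delta/\sqrt n.$$
2. *For each sufficiently small $x>0$, there is a finite market with $n=T=2$ that has the following property for all sufficiently small $\delta$. The bounds $B_0$ and $B^{\mathrm{nl}}$ detect at most a share $8x$ of the loss, while $B_{1/2}$ with $\zeta=x^2$ detects at least a share $c/\log(1/x)$, for a universal $c>0$.*

The first example adapts the Hadamard construction used in convex body chasing (Bubeck, Klartag, Lee, Li and Sellke 2020). In the second, an investor with foresight rearranges two small positions just before a rare price increase.

## 7. Conclusion

The frictionless solution contains more information about transaction costs than its gradient reveals. Under the assumptions above, it yields a convex inner problem with a guaranteed improvement over the frictionless bound, for logarithmic utility in general markets and for power utility in mixing markets with small costs.

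We have not tested these bounds numerically. We also do not know whether the logarithm $L$ is needed, or whether a different tractable penalty can remove the dependence on $n$.

## A. Appendix

Throughout, we write
$$X_{t+1}=\theta_t\cdot R_{t+1},\qquad \psi(x)=x-1-\log x,\qquad \Gamma(\theta)=\sum_t\|\theta_t-p_t\|_R.$$
We use the norm comparisons $\|x\|_1\le2\|x\|$ and $\|x\|\le2\ell\|x\|_1$.

### A.1. The Model and the Gradient Penalty

*Proof of Proposition 2.1.* Part 1: The remaining fraction $\mu=e^{-c_t}$ solves $\mu+\delta\|\mu\theta_t-p_t\|_R=1$. As a function of $\mu$, the left side has slopes in $[1-\varepsilon,1+\varepsilon]$. It is at most $\varepsilon$ at zero and equals $1+\delta\|\theta_t-p_t\|_R$ at one. The root is therefore unique, with
$$\mu\ge\frac{1-\varepsilon}{1+\varepsilon},\qquad \frac{\delta\|\theta_t-p_t\|_R}{1+\varepsilon}\le1-\mu\le\frac{\delta\|\theta_t-p_t\|_R}{1-\varepsilon}.$$
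Now use $1-\mu\le-\log\mu\le(1-\mu)/\mu$, the inequality $(1+\varepsilon)/(1-\varepsilon)^2\le1+4\varepsilon$ for $\varepsilon\le1/8$, and $\|\theta_t-p_t\|_R\le2\ell$.

Part 2: On an event $G\in\mathcal F_t$, replace $\theta^*_t$ by $(1-s)\theta^*_t+s\theta$ and leave all other weights unchanged. Frictionless terminal wealth becomes $N_T\big(1+s\mathbf 1_G(\theta\cdot R_{t+1}-1)\big)$. The derivative of expected utility at $s=0^+$ is nonpositive, so $\mathbb E^Q[\mathbf 1_G(\theta\cdot R_{t+1}-1)]\le0$. The other claims follow by taking unit vectors and by Jensen's inequality.

Part 3: The assumption on risk aversion makes $s\mapsto U(e^s)$ concave. Hence
$$U(W_T)\le U(N_T)+N_TU'(N_T)\log(W_T/N_T),$$
with equality for logarithmic utility. Moreover, $\log(W_T/N_T)=\sum_t(\log X_{t+1}-c_t)$, which has $Q$-expectation $-\mathbb E^QA(\theta)$ for every feasible $\theta$. □

*Proof of Proposition 3.1.* After discounting, we may assume $r_f=1$. Then $\hat W_T-W_T$ is the total cost paid, which we call $H$. Fix a scenario.

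Suppose $N_T\ge1$. Consider the plan that holds only the best risky asset whenever its return $r$ exceeds one, and otherwise holds cash. Each invested period accounts for at most two trades, and each trade retains at least a fraction $1-2\delta$ of wealth. Since $r\ge1+u$ and $\delta\le au/8$, we have $(1-4\delta)r\ge a+(1-a)r$. The right side bounds the frictionless return in that period, and in all other periods the frictionless return is at most one. Thus $W_T\ge N_T$.

Buying and later selling a position of size $x$ costs at most $\delta x(1+r)\le(3\delta/u)\,x(r-1)$. The gross gains $x(r-1)$ sum to $W_T-1+H$, and $3\delta/u\le\frac12$. Hence $H\le(6\delta/u)(W_T-1)$.

If $N_T<1$, hold instead the worst risky asset whenever its return is below one, and otherwise hold cash. Then $W_T\le N_T$. Each position costs at most $2\delta x\le(2\delta/u)\,x(1-r)$, so $H\le(2\delta/u)(1-W_T)$.

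In either case, multiplying all trades by a number in $[0,1]$ preserves feasibility and scales both $W_T-1$ and $H$. We can therefore achieve $W_T=N_T$ with $H\le(6\delta/u)|N_T-1|$. It follows that
$$V^f-B^\nabla\le\frac{6\delta}{u}\,\mathbb E\big[U'(N_T)(N_T+1)\big]=\frac{6\delta\Lambda}{u}\big(1+\mathbb E^QS_{T,0}\big)\le\frac{12\delta\Lambda}{u}.\qquad\square$$

### A.2. Validity of the Bounds

In the rest of the appendix, expectations are taken under $Q$.

Write $y_t=m_t\theta_t$ with $\theta_t\in\Theta$, and put $m_{-1}X_0=1$. Then $a_t=m_t(\theta_t-p_t)+(m_t-m_{t-1}X_t)p_t$ and $m(a_t)=m_t-m_{t-1}X_t$. Therefore
$$m_t\|\theta_t-p_t\|_R\le\|a_t\|\le m_t\|\theta_t-p_t\|_R+2\ell\,|m_t-m_{t-1}X_t|.\tag{6}$$

Let $\tilde y_t=y_t-\bar x_t$, with trades $\tilde a_0=\tilde y_0$ and $\tilde a_t=\tilde y_t-R_t\circ\tilde y_{t-1}$. The trades $a$ and $\tilde a$ differ only at the dates $T_i$, and
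$$\sum_t\|\tilde a_t-a_t\|_1=\Delta,\qquad |y_{t,i}|\le4\ell,\qquad|\tilde y_{t,i}|\le12\ell.\tag{7}$$

The next lemma says that, without foresight, one must trade to keep a bounded position through repeated price movements. Its entropy potential is similar to those used in stochastic portfolio theory (Fernholz 2002).

**Lemma A.1.** *If $y\in\mathbb Y^T$ is adapted, then $\mathbb E\Phi(y)\le44L\,\mathbb E\sum_t\|a_t(y)\|$.*

*Proof.* Fix an asset $i$ and omit its index from prices and positions. If $t=T_i<\infty$, then $|y_t|\le S_t|p_0|/2$, so
$$S_t|p_0|\le2|y_t-S_tp_0|\le2\sum_{s\le t}|a_s|\,S_t/S_s.$$
Optional stopping and summation over assets give
$$\mathbb E\Delta\le2\,\mathbb E\sum_t\|a_t\|_1,\qquad\mathbb E\sum_t\|\tilde a_t\|_1\le3\,\mathbb E\sum_t\|a_t\|_1.\tag{8}$$

Define $h$ on $[0,\infty)$ by $h(0)=0$ and by letting $h'(u)$ be $\log(24\ell/u)$ truncated to $[0,L]$. Then $h$ is concave, nondecreasing and $L$-Lipschitz, and $h''(u)=-1/u$ on $(\zeta/2,24\ell)$. We claim that, for $0\le u\le12\ell$ and $Y>0$,
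$$h(uY)\,\mathbf 1\{Y\notin(\tfrac12,2)\}\le h(u)+h'(u)u(Y-1)-\tfrac17(u-\zeta)^+.\tag{9}$$
For $u<\zeta$, this follows from concavity and $h\ge0$. For $u\ge\zeta$, there are two cases.

- Suppose $Y\notin(\frac12,2)$. At $Y=\frac12$ and $Y=2$, the tangent exceeds $h(uY)$ by $u(Y\log Y-Y+1)\ge u/7$. By concavity, the excess is no smaller farther from $Y=1$.
- Suppose $Y\in(\frac12,2)$. The left side is zero, and the tangent is at least $h(u/2)\ge(u/2)\log4\ge u/7$.

Let $\tau_0=0$ and let $\tau_1<\tau_2<\cdots$ be the resets of this asset, with $\tau_j=\infty$ after the last one. Put $u_j=|\tilde y_{\tau_j}|$ if $\tau_j<\infty$, and $u_j=0$ otherwise. On $\{\tau_j<\infty\}$, the ratio $Y_j=S_{\tau_{j+1}\wedge(T-1)}/S_{\tau_j}$ has conditional mean at most one. It lies outside $(\frac12,2)$ exactly when $\tau_{j+1}<\infty$, and in that case
$$u_{j+1}\le u_jY_j+\sum_{\tau_j<s\le\tau_{j+1}}|\tilde a_s|\,S_{\tau_{j+1}}/S_s.$$
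The Lipschitz property, (9) and optional stopping now give
$$\mathbb Eh(u_{j+1})\le\mathbb Eh(u_j)-\tfrac17\mathbb E(u_j-\zeta)^++L\,\mathbb E\sum_{\tau_j<s\le\tau_{j+1}\wedge(T-1)}|\tilde a_s|.$$
Summing over $j$ and using $h(u_0)\le L|\tilde a_0|$, we obtain $\mathbb E\sum_j(u_j-\zeta)^+\le7L\,\mathbb E\sum_s|\tilde a_s|$. Summing over assets and using (8) gives $\mathbb E\Phi\le(21L+2)\,\mathbb E\sum_t\|a_t\|_1$. The lemma follows because $L\ge2$ and $\|a_t\|_1\le2\|a_t\|$. □

*Proof of Proposition 4.1, part 1.* Every term of $O_\nu$ is nonnegative, so $J_\nu\ge0$.

Given a feasible $\theta$, set $m_0=1$ and let $m_t$ be the point of $[\frac1{1+\eta},\frac1{1-\eta}]$ closest to $m_{t-1}X_t$. Then $y_t=m_t\theta_t$ defines an adapted sequence $y(\theta)\in\mathbb Y^T$.

The derivative of $\psi$ equals $-\eta$ and $\eta$ at the two ends of this interval. By convexity,
$$\eta\,|m_t-m_{t-1}X_t|\le\psi(m_{t-1}X_t)-\psi(m_t).$$
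Also, $\psi(mX)-\psi(m)=m(X-1)-\log X$, so Proposition 2.1 gives
$$\mathbb E_{t-1}\psi(m_{t-1}X_t)\le\psi(m_{t-1})+f_{t-1}(\theta_{t-1}).$$
Since $\psi(m_0)=0$ and $\psi\ge0$, summation yields
$$\eta\,\mathbb E\sum_t|m_t-m_{t-1}X_t|\le\mathbb E\sum_tf_t(\theta_t).$$
Combine this with Lemma A.1, (6), Proposition 2.1 and $2\varepsilon/\eta=\frac12$:
$$\begin{aligned}\mathbb EO_\nu(y)&\le\mathbb E\sum_t\big(\delta\|a_t\|+\tfrac12F_t(y_t)\big)\\&\le\frac{1+\varepsilon}{1-\eta}\,\mathbb E\sum_tc_t+\Big(\frac12+\frac1{2(1-\eta)}\Big)\mathbb E\sum_tf_t(\theta_t)\ \le\ \frac{1+\varepsilon}{1-\eta}\,\mathbb EA(\theta).\end{aligned}$$
Thus $\mathbb EJ_\nu\le D$, and Proposition 2.1 gives $V\le B_\nu$. □

In the language of information relaxations, this proof shows that
$$\pi(\theta)=U(W_T)-U(N_T)+\frac{1-\eta}{1+\varepsilon}N_TU'(N_T)\,O_\nu(y(\theta))$$
is a dual feasible penalty. Problem (1) is a convex relaxation of the corresponding inner problem.

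### A.3. The Performance Guarantees

The rule in the next lemma is Sellke's (2020) functional Steiner point, with a different averaging density. He proves a ratio linear in the dimension for every norm, and a square-root refinement for the Euclidean norm. We need the refinement for $\|\cdot\|_1$, so we include a proof.

**Lemma A.2.** *Let $g_0,\dots,g_{T-1}$ be nonnegative continuous convex functions on nonempty compact convex subsets of $\mathbb R^d$. Give a path $\phi$, with $\phi_{-1}=0$, the cost $\sum_t\big(g_t(\phi_t)+\delta\|\phi_t-\phi_{t-1}\|_1\big)$, and let $\mathrm{OPT}$ be the least cost. There is a rule that chooses $\hat\phi_t$ from $g_0,\dots,g_t$ alone and has cost at most $\rho_0\,\mathrm{OPT}$, where*
$$\rho_0=2+2\min\{2d,\ \pi\sqrt{2d\log2T}\}.$$

*Proof.* For $v\in[-1,1]^d$, put $G_{-1}(v)=0$ and
$$G_t(v)=\min_{\phi_0,\dots,\phi_t}\Big\{\sum_{s\le t}\big(g_s(\phi_s)+\delta\|\phi_s-\phi_{s-1}\|_1\big)-\delta\,v\cdot\phi_t\Big\}.$$
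This function is concave and Lipschitz. At almost every $v$, the endpoint of any minimizing path is $\phi_t(v)=-\nabla G_t(v)/\delta$. Since $\|x\|_1\ge v\cdot x$,
$$G_t(v)-G_{t-1}(v)\ge g_t(\phi_t(v))\ge0.$$
The endpoint of an optimal path has $\delta\|\phi_{T-1}\|_1\le\mathrm{OPT}$, so $G_{T-1}(v)\le2\,\mathrm{OPT}$.

Let $\langle\cdot\rangle$ denote the average with respect to the probability density $\prod_i\cos^2(\pi v_i/2)$, and choose $\hat\phi_t=\langle\phi_t(v)\rangle$. By Jensen's inequality, $\sum_tg_t(\hat\phi_t)\le2\,\mathrm{OPT}$.

The density vanishes on the boundary of the cube. Integration by parts therefore gives $\delta\hat\phi_t=\langle G_t\xi\rangle$, where $\xi_i=-\pi\tan(\pi v_i/2)$. This formula also shows that the rule is measurable in the data. Let $b_t\in\{\pm1\}^d$ be a sign vector of $\hat\phi_t-\hat\phi_{t-1}$. Then
$$\delta\sum_t\|\hat\phi_t-\hat\phi_{t-1}\|_1=\Big\langle\sum_t(G_t-G_{t-1})\,b_t\cdot\xi\Big\rangle\le2\,\mathrm{OPT}\,\big\langle\max_t|b_t\cdot\xi|\big\rangle.$$

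The $\xi_i$ are independent and symmetric, with $\langle|\xi_i|\rangle=2$ and $\langle\xi_i^2\rangle=\pi^2$. The last average is thus at most $2d$. Conditional on $(|\xi_i|)_i$, each $b_t\cdot\xi$ is a Rademacher sum with variance $\|\xi\|_2^2$. The sub-Gaussian maximal inequality bounds the same average by $\sqrt{2\log2T}\,\langle\|\xi\|_2\rangle\le\pi\sqrt{2d\log2T}$. □

*Proof of Proposition 4.1, part 2.* We value holdings at their marks. For $y\in\mathbb Y^T$, set $\phi_{-1}=0$ and
$$\phi_{t,i}=\frac{M_{t,i}}{S_{t,i}}\,\tilde y_{t,i},\qquad\Psi(y)=\sum_{t,i}\big|\phi_{t,i}-(1-I_{t,i})\phi_{t-1,i}\big|.$$
Away from resets, $\phi_{t,i}-\phi_{t-1,i}=(M_{t,i}/S_{t,i})\,\tilde a_{t,i}$, and the ratio lies in $(\frac12,2)$. At a reset, $\phi_{t,i}=\tilde y_{t,i}$. By (7),
$$\Psi(y)\le2\sum_t\|\tilde a_t\|_1+\sum_{t,i}I_{t,i}|\tilde y_{t,i}|\le4\sum_t\|a_t\|+2\Phi(y)+\zeta K.\tag{10}$$

For a given asset, call the dates from one reset (or date zero) until just before the next reset a *cycle*. At a reset $t$, the quantity $|\phi_{t-1,i}|$ is at most the sum of that asset's terms of $\Psi$ over the cycle just ended. Therefore
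$$\Psi(y)\le\sum_t\|\phi_t-\phi_{t-1}\|_1+\sum_{t,i}I_{t,i}|\phi_{t,i}|\le3\Psi(y).\tag{11}$$

If $y$ is adapted, we also have
$$\mathbb E\sum_t\|\tilde a_t\|_1\le4\,\mathbb E\Psi(y).\tag{12}$$
Indeed, away from resets $|\tilde a_{t,i}|$ is at most twice the corresponding term of $\Psi$. At a reset,
$$|\tilde a_{t,i}|\le|\phi_{t,i}|+(S_{t,i}/M_{t-1,i})\,|\phi_{t-1,i}|.$$
Bound $|\phi_{t-1,i}|$ by the terms of the preceding cycle. A term at date $s$ then receives one additional multiplier, $S_{t,i}/M_{s,i}$, where $t$ is the next reset, if there is one. By optional stopping, this multiplier has conditional mean at most $S_{s,i}/M_{s,i}\le2$. This proves (12).

Now apply Lemma A.2 with $d=n+1$ and
$$g_t(\phi)=F_t\big(\bar x_t+(S_t/M_t)\circ\phi\big)+\delta\sum_iI_{t,i}|\phi_i|,$$
defined on the set where the argument of $F_t$ lies in $\mathbb Y$. Since $g_t$ is known at date $t$, the lemma produces an adapted sequence $\hat y\in\mathbb Y^T$.

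Let $y^*$ minimize $O_{1/2}$ in the given scenario. Then $O_{1/2}(y^*)\le\frac94J_{1/2}$ and $\delta\Delta\le88L\,O_{1/2}(y^*)$. By Lemma A.2, (11) and (10),
$$\begin{aligned}\sum_tF_t(\hat y_t)+\delta\Psi(\hat y)&\le\rho_0\Big(\sum_tF_t(y_t^*)+3\delta\Psi(y^*)\Big)\\&\le\rho_0\big(528L\,O_{1/2}(y^*)+3\delta\zeta K\big).\end{aligned}\tag{13}$$

Finally, set $\hat\theta_t=\hat y_t/m(\hat y_t)$. This strategy is feasible. Since $m(\hat y_t)\ge\frac23$, Proposition 2.1 and (6) give
$$A(\hat\theta)\le\tfrac94\,\delta\sum_t\|a_t(\hat y)\|+\tfrac32\sum_tF_t(\hat y_t).$$
Using $\|a_t\|\le2\ell\|a_t\|_1$, (7) and (12), we conclude that
$$\mathbb EA(\hat\theta)\le18\ell\,\mathbb E\Big[\sum_tF_t(\hat y_t)+\delta\Psi(\hat y)+\delta\Delta\Big].$$
Because $1\le\rho_0=O(\rho)$, (13) now gives (3). Inequality (4) follows from part 1 and Proposition 2.1. □

*Proof of Proposition 4.1, part 3.* Take any $y\in\mathbb Y^T$, with weights $\theta_t$, and put $e_t=\theta_t-\theta^*_t$. Let $p_t^*$ be the pre-trade weights under $\theta^*$. Since $\theta_t^*\cdot R_{t+1}=1$,
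$$p_{t+1}-p^*_{t+1}=R_{t+1}\circ e_t+(1-X_{t+1})p_{t+1},\qquad X_{t+1}-1=\sum_{i\ge1}(R_{t+1,i}-R_{t+1,0})e_{t,i}.$$
Hence $\|p_{t+1}-p^*_{t+1}\|_R\le2\ell\bar R\,\|e_t\|_R$. By (5), (6) and the triangle inequality,
$$(1+\eta)O_0(y)\ge\delta\Gamma(\theta^*)+\sum_t\Big(\tfrac12\sigma^2\|e_t\|_R^2-3\varepsilon\bar R\|e_t\|_R\Big)\ge\delta\Gamma(\theta^*)-\frac{9\varepsilon^2\bar R^2T}{2\sigma^2}.$$
Since $1-9\varepsilon\le\frac{1-\eta}{(1+\eta)(1+\varepsilon)}\le1$, we obtain
$$J_0\ge(1-9\varepsilon)\,\delta\Gamma(\theta^*)-5\varepsilon^2\bar R^2T/\sigma^2.\tag{14}$$
On the other hand, $A(\theta^*)\le(1+4\varepsilon)\delta\Gamma(\theta^*)$ and $\delta\Gamma(\theta^*)\le2\varepsilon T$. Thus $A(\theta^*)-J_0\le C_1\varepsilon^2T$.

Following the weights $\theta^*$ with costs gives wealth $N_Te^{-A(\theta^*)}$, where $A(\theta^*)\le3\varepsilon T$. If relative risk aversion is at most $1+q$, then $w^{1+q}U'(w)$ is nondecreasing. Integration gives
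$$U(N_Te^{-s})\ge U(N_T)-N_TU'(N_T)\,se^{qs}\qquad(s\ge0).$$
Therefore $B_0-V\le\Lambda\,\mathbb E\big[A(\theta^*)e^{3q\varepsilon T}-J_0\big]$, which gives the stated estimate. □

### A.4. Power Utility

*Proof of Proposition 5.1.* Part 1: With $Z=W_T/N_T$, we have $\mathcal L=\inf_\theta q^{-1}\log\mathbb EZ^{-q}$. Jensen's inequality gives $\mathcal L\ge D$, and Proposition 4.1 gives $D\ge\mathbb EJ_\nu$.

Part 2: Let $D_t(p,z)$ be the value function of the Markov control problem that defines $D$, with $D_T=0$. Since $0\le c_t\le3\varepsilon$, changing $p$ changes $D_t$ by at most $3\varepsilon$. Put $k_t(z)=\mathbb E[\min_pD_{t+1}(p,z_{t+1})\mid z_t=z]$. Nonnegativity of the costs and the choice $\theta_t=\theta^*_t$ give
$$k_t(z)\le D_t(p,z)\le k_t(z)+6\varepsilon.$$
Write $\operatorname{osc}$ for the difference between the largest and smallest values of a function. By mixing, $\operatorname{osc}D_t\le6\varepsilon+(1-\kappa)\operatorname{osc}D_{t+1}$. Hence $\operatorname{osc}D_t\le b:=6\varepsilon/\kappa$.

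Take an optimal Markov strategy for this problem, which exists by continuity and compactness. Put $\alpha_t=c_t+f_t(\theta_t)$ and $v_t=D_t(p_t,z_t)$. Then $0\le\alpha_t=v_t-\mathbb E_tv_{t+1}\le6\varepsilon\le b$ and $|v_t-\mathbb Ev_t|\le b$.

The numbers $\mathbb Ev_t$ decrease from $D$ to zero in steps of at most $b$. Divide the dates into consecutive blocks, ending a block as soon as its decrease reaches $b$. There are at most $D/b+1$ blocks, each with decrease at most $2b$. If $H_j$ is the sum of the $\alpha_t$ from date $j$ to the end of its block, it follows that $\mathbb E_jH_j\le4b$.

We now use Khas'minskii's argument. Within a block, $H_j^k\le k\sum_{t\ge j}\alpha_tH_t^{k-1}$. Induction on $k$ gives $\mathbb E_jH_j^k\le k!\,(4b)^{k-1}\mathbb E_jH_j$. Since $4b\lambda\le\frac12$,
$$\mathbb E_je^{\lambda H_j}\le\exp(2\lambda\,\mathbb E_jH_j).$$
If $D<b$, there is one block, and $\mathbb Ee^{\lambda A}\le e^{2\lambda D}$. Otherwise there are at most $2D/b$ blocks, each contributing a factor of at most $e^{8\lambda b}$. In both cases,
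$$\mathbb Ee^{\lambda A}\le e^{16\lambda D}.\tag{15}$$

For $X\ge\beta$, comparing second derivatives shows that $X^{-2q}-1+2q(X-1)\le\lambda\psi(X)$. Also $\lambda\ge2q$, and $f_t(\theta_t)=(1-\mathbb E_tX_{t+1})+\mathbb E_t\psi(X_{t+1})$ is a sum of two nonnegative terms. Hence $\mathbb E_tX_{t+1}^{-2q}\le e^{\lambda f_t(\theta_t)}$. By the Cauchy–Schwarz inequality and (15),
$$\mathbb EZ^{-q}\le\Big(\mathbb E\prod_tX_{t+1}^{-2q}e^{-\lambda f_t(\theta_t)}\Big)^{1/2}\big(\mathbb Ee^{\lambda A}\big)^{1/2}\le e^{8\lambda D}.$$
Together with (3), this proves part 2.

Part 3: Under $\theta^*$, we have $Z=e^{-A(\theta^*)}$, and $c_{t+1}\in[0,3\varepsilon]$ is a function of $(z_t,r_{t+1},z_{t+1})$. By mixing and backward induction, $\mathbb E[\sum_{s>t}c_s\mid z_t]$ has oscillation at most $3\varepsilon/\kappa$. Each increment of the Doob martingale of $A(\theta^*)$ therefore has conditional range at most $b$. Hoeffding's lemma gives
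$$\mathcal L\le q^{-1}\log\mathbb Ee^{qA(\theta^*)}\le\mathbb EA(\theta^*)+qb^2T/8.$$
Now apply part 3 of Proposition 4.1. □

### A.5. The Examples

*Proof of Proposition 6.1.* In both examples $r_f=1$. Call a feasible strategy *exact* if $f_t(\theta_t)=0$ at all dates. On a finite tree,
$$\liminf_{\delta\downarrow0}D/\delta\ge\min\{\mathbb E\Gamma(\theta):\theta\text{ exact}\}.\tag{16}$$
Indeed, $D\le3\delta T$, so every limit point of optimal strategies is exact. For optimal strategies $D\ge\delta\,\mathbb E\Gamma/(1+\delta)$, and (16) follows by compactness and continuity.

Part 1: Let $h_1,\dots,h_{n-1}\in\{\pm1\}^n$ be orthogonal to one another and to $\mathbf 1$. The investor starts with weight $1/n$ in each risky asset, and all first-period returns equal one. At date $t=1,\dots,n-1$, a sign $s_t$ is revealed, and
$$r_{t+1,i}=1+n^{-2}\omega_{t+1}(h_{t,i}-s_t/n)\qquad(i\ge1),$$
where $\omega_{t+1}$ is a sign revealed at date $t+1$. All signs are independent and fair.

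Every portfolio has mean return one. Thus $N_t\equiv1$, and for $t\ge1$ we have $f_t(\theta)=0$ exactly when
$$\sum_{i\ge1}(h_{t,i}-s_t/n)\theta_i=0.\tag{17}$$
Prices stay in $(\frac12,2)$, so $K=0$ and $\Phi\equiv0$.

With foresight, hold the constant risky weights $y_i=n^{-1}\big(1+n^{-1}\sum_{t=1}^{n-1}s_th_{t,i}\big)$. They are nonnegative, sum to one and satisfy (17) at every date $t\ge1$. By orthogonality, $\|a_0\|\le n^{-1/2}$. Each later trade has mass zero and norm at most $2n^{-2}$. Hence $J_\nu\le2\delta/\sqrt n$.

For an exact strategy, (17) gives
$$\Big|\sum_{i\ge1}(h_{t,i}-s_t/n)p_{t,i}\Big|\le2\|\theta_t-p_t\|_R.$$
Since $p_t$ is independent of $s_t$, the left side has expectation at least $\mathbb E\|p_t\|_R/n$. The portfolio return is one, so the total risky weight changes only through trades, and $\|p_t\|_R\ge1-\Gamma$. Therefore
$$\mathbb E\Gamma\ge\frac{n-1}{2n}(1-\mathbb E\Gamma).$$
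For $n\ge8$ this gives $\mathbb E\Gamma\ge7/23>1/4$, and (16) completes the proof.

Part 2: Let $p_0=(1-x,x/2,x/2)$ with $x<1/4$. In the first period, both risky assets return $(1-x)/x$ with probability $\chi$, and both return $1/2$ otherwise. Choose $\chi$ so that
$$\frac{\chi}{1-\chi}=\frac{2x(1-x)}{(2-x)(1-2x)}.$$
This is the first-order condition that makes $x$ the unique optimal total risky weight, and it implies $\chi\ge x/2$.

After the low return, all second-period returns equal one. After the high return, a fair coin observed at date 1 selects one risky asset to return $1/2$, while the other returns one.

After the high return, an exact strategy has total risky weight $1/2$ and must sell the selected asset. Its expected turnover is therefore at least $\chi/4$. By (16), $D\ge\delta\chi/5$ for small $\delta$.

An investor with foresight trades only in the high-return scenarios, and only at date zero, moving weight $x/2$ to the asset that will not be selected. This has turnover $x$, keeps the mass equal to one, and gives $f_t(\theta_t)=0$ at both dates. Thus $\mathbb EJ_0$ and $\mathbb E\min_\theta A(\theta)$ are both at most $\frac32\delta\chi x\le8xD$.

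Finally, $K\le3$ and $D\ge\delta x/10$. With $\zeta=x^2$, the remainder in (3) is at most $D/2$ once $x$ is small enough. It follows that $\mathbb EJ_{1/2}\ge cD/\log(1/x)$ for a universal $c>0$. □
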